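\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\TA}{\mathcal{T}_{\mathcal{A}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp Stability of Tangent Bundles and Characteristic Classes\\ Learned by Autoencoder Atlases}
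\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Paluzo-Hidalgo and Ike proved that the signs of the transition Jacobians of an approximate autoencoder atlas form a cocycle when the reconstruction errors are small compared with the Jacobian determinants. They identified its class with the first Stiefel--Whitney class when, in addition, the atlas is close to an exact one. We find the exact threshold for the cocycle condition. It is independent of the dimension, and below it the class is always correct, with no assumption on determinants or on a nearby exact atlas. Under a second dimension-free bound, the Jacobians recover the whole tangent bundle. We then remove the hypothesis on the differential reconstruction error. A degree argument detects orientability on overlaps of nearly optimal width, and a finite-difference test certifies all Stiefel--Whitney classes and the Euler class. Finally, we show that, in sufficiently high codimension, the bundles learned by uniformly regular atlases with vanishing pointwise error are exactly the tangent bundles of the smooth manifolds bi-Lipschitz homeomorphic to the data manifold. In every dimension from nine on, these can differ from the true tangent bundle.
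\end{abstract}

\section{Introduction}

Manifold learning seeks low-dimensional coordinates for data in a large Euclidean space. On a closed manifold $M$ of dimension $d$, coordinates in $\R^d$ exist only locally, so one trains an encoder $E_i$ and a decoder $D_i$ on each set of a cover. Paluzo-Hidalgo and Ike~\cite{PI} proposed reading the topology of $M$ from the Jacobians $g_{ji}$ of the maps $T_{ji}=E_j\circ D_i$. If reconstruction is exact, these matrices are transition functions for $TM$, and the signs $\omega_{ji}=\sign\det g_{ji}$ represent $w_1(TM)$.

A trained atlas has a pointwise reconstruction error $\eps$ and a differential reconstruction error $\eta$, and its Jacobians need not form a cocycle. The question is how large these errors may be, and how much of $TM$ survives them.

\subsection*{From signs to bundles}

The main theorem of~\cite[Theorem~4.7]{PI} gives a condition under which the signs form a cocycle. Let $L_E$ and $L_D$ bound the derivatives of the encoders and decoders, let $L_E'$ be a Lipschitz constant for the encoder derivatives, and put
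\begin{equation}\label{eq:constants}
L\coloneqq L_EL_D,\qquad b\coloneqq\min\{1,\,L_E'\eps/L_E\},\qquad \kappa\coloneqq(1+L)\eta+L_DL_E'\eps .
\end{equation}
The proof in~\cite{PI} estimates differences of determinants, and its hypothesis forces $\kappa<\min\{1/d,\,3/(dL^d)\}$ (Proposition~\ref{prop:compare}). To identify the class of the cocycle, \cite[Theorem~4.15]{PI} further assumes that the cover is good and that the atlas is $C^1$-close to an exact one. Two questions are left open there: how to obtain higher characteristic classes, and why detection succeeds in an experiment where the available proxy for $\eta$ is large.

We compare $g_{ji}$ with the frames that the learned encoders themselves induce on $M$. The signs turn out to represent $w_1(TM)$ as soon as $\eta<1$ and
\begin{equation}\label{eq:threshold}
\arcsin\eta+\arcsin b<\arcsin\frac{1-\eta}{L},
\end{equation}
and in particular whenever $\kappa<1$. When $\eta$ is large the encoders may fold, and the frames are lost. Each encoder nevertheless has degree $\pm1$ on balls of radius larger than $4\eps$, which allows a second comparison at that scale.

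\subsection*{Contributions}

\begin{enumerate}
\item \textbf{The exact stability threshold} (Section~\ref{sec:sharp}). Inequality~\eqref{eq:threshold} implies non-degeneracy, the cocycle condition and agreement with $w_1(TM)$, for any cover (Theorem~\ref{thm:main}). For all positive constants with $L\ge1$ that satisfy the opposite strict inequality, every $M$ carries an atlas violating the cocycle condition (Theorem~\ref{thm:sharp}).

\item \textbf{Recovery of the tangent bundle} (Section~\ref{sec:sharp}). If $\kappa<1/2$, an explicit bundle $\TA$ built from the $g_{ji}$ is isomorphic to $TM$ (Theorem~\ref{thm:bundle}). It therefore has all the characteristic classes of $M$.

\item \textbf{Stability with no bound on $\eta$} (Section~\ref{sec:C0}). On an overlap containing a ball of radius $r>(L+4)\eps$, with $r$ at most the reach, a non-vanishing determinant has the correct sign on that ball. If the determinant does vanish, a degree supplies the correct sign (Theorem~\ref{thm:degree}). The factor $L+4$ cannot be lowered below $\sqrt{L^2-1}$. A test on finite differences certifies every Stiefel--Whitney class of $\TA$, and its Euler class (Theorem~\ref{thm:secant}).

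\item \textbf{The bundles that can be learned} (Section~\ref{sec:limits}). For uniformly regular atlases with $\eps\to0$, the bundle $\TA$ is eventually of the form $f^*TM'$, with $f\colon M\to M'$ a bi-Lipschitz homeomorphism. Every such bundle occurs once $4d$ zero coordinates are appended to the data (Theorem~\ref{thm:classification}). The rational Pontryagin classes are thus correct, but the isomorphism class can be wrong.
\end{enumerate}

\subsection*{Related work}

The results draw on three areas.

\emph{Chart autoencoders.}
Multi-chart autoencoders go back to Schonsheck, Chen and Lai~\cite{SCL}. Our setting is that of~\cite{PI}, which is the closest earlier work and, to our knowledge, contains the best previous guarantees for learned transition Jacobians. Kvalheim and Sontag~\cite{KS} use homology to bound the error of a single autoencoder from below by the reach. Lemma~\ref{lem:degree} is a local argument in the same spirit. That pointwise reconstruction leaves derivatives uncontrolled is noted in~\cite{HY,VDFR}.

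\emph{Bundles from approximate data.}
Scoccola and Perea~\cite{SP} associate a vector bundle to an approximate $O(d)$-valued cocycle, by forming a block matrix with a partition of unity and moving it to a nearby projection. The same device is familiar in $K$-theory~\cite{MY,DG}, and Definition~\ref{def:bundle} borrows it. Here the matrices are not orthogonal, and the task is to identify the resulting bundle from reconstruction errors. Other methods for point clouds estimate orientability~\cite{SW}, Stiefel--Whitney classes~\cite{Tin} and Pontryagin forms~\cite{Le}. They do not concern the transitions of a trained atlas.

\emph{Topological invariance.}
An approximate encoder has small fibres, and such maps are a classical subject of controlled topology~\cite{Ferry}. Using pairs of nearby points in place of tangent vectors is the idea behind Milnor's microbundles~\cite{Milnor}, with which he showed that the tangent bundle is not a topological invariant. We use the closed examples of Crowley and Zvengrowski~\cite{CZ}, and Novikov's theorem~\cite{Novikov}.

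\subsection*{Organisation}

Section~\ref{sec:background} sets out the definitions and standard tools. Section~\ref{sec:sharp} treats atlases with controlled differential error, and Section~\ref{sec:C0} treats those without. Section~\ref{sec:limits} classifies the limiting bundles. Three explicit constructions are carried out in Appendix~\ref{app}.

\section{Background}\label{sec:background}

Throughout, $M\subset\R^N$ is a compact smooth submanifold without boundary, of dimension $d\ge1$ and reach $\tau>0$. In particular $N>d$. Vectors carry the Euclidean norm and linear maps the operator norm.

\subsection{Approximate atlases and orientation cocycles}

The following is \cite[Definition~4.1]{PI}, with a smaller required encoder domain and with the differential condition made optional.

\begin{definition}[Approximate atlas]\label{def:atlas}
An \emph{$\eps$-approximate atlas} is a finite family $\A=\{(U_i,E_i,D_i)\}_{i\in I}$ such that:
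\begin{enumerate}
\item the $U_i$ form an open cover of $M$;
\item $E_i\colon O_i\to\R^d$ is $C^1$ on an open set $O_i\subset\R^N$ containing the closed $\eps$-ball about each point of $U_i$, and $D_i$ is a $C^1$ map from an open neighbourhood of $E_i(O_i)$ to $\R^N$;
\item $\Phi_i\coloneqq D_i\circ E_i$ satisfies $\|\Phi_i(x)-x\|\le\eps$ for $x\in U_i$.
\end{enumerate}
It is \emph{$(\eps,\eta)$-approximate} if also $\|d(\Phi_i)_xu-u\|\le\eta\|u\|$ for all $x\in U_i$ and $u\in T_xM$.
\end{definition}

For $x\in U_i\cap U_j$, including the case $i=j$, we write
\[
T_{ji}\coloneqq E_j\circ D_i,\qquad g_{ji}(x)\coloneqq d(T_{ji})_{E_i(x)},\qquad \omega_{ji}(x)\coloneqq\sign\det g_{ji}(x).
\]
The \emph{non-degeneracy gap} is $\delta\coloneqq\inf_{i,j,x}|\det g_{ji}(x)|$. The following bounds are assumed only where stated.
\begin{enumerate}[label=(R\arabic*)]
\item\label{R1} $\|dE_i\|\le L_E$ on $O_i$ and $\|dD_i\|\le L_D$ on $E_i(O_i)$, for all $i$.
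\item\label{R2} $\|d(E_i)_p-d(E_i)_q\|\le L_E'\|p-q\|$ for all $i$ and all $p,q\in O_i$.
\end{enumerate}

Suppose that each set $W_i$ of an open cover of $M$ carries an orientation $o_i$. The signs $\sigma_{ji}$ defined by $o_j=\sigma_{ji}o_i$ are the transition functions of the orientation double cover. They satisfy $\sigma_{ki}=\sigma_{kj}\sigma_{ji}$, and their class in $H^1(M;\Z/2)$ is $w_1(TM)$. We say that such a family \emph{represents $w_1(TM)$}. For locally constant signs $\nu_i$ on $W_i$, the orientations $\nu_io_i$ agree on overlaps exactly when $\sigma_{ji}=\nu_j\nu_i$. Hence $M$ is orientable if and only if $\sigma$ is a coboundary, whether or not the cover is good.

\subsection{Reach and degree}

For $x\in M$, put
\[
B(x,r)\coloneqq\{y\in M:\|y-x\|\le r\},\qquad S(x,r)\coloneqq\{y\in M:\|y-x\|=r\},
\]
and let $\pi_x$ be the orthogonal projection onto $T_xM$. Federer's inequality \cite[Theorem~4.18]{Federer} states that $\dist(y-x,T_xM)\le\|y-x\|^2/(2\tau)$ for $x,y\in M$. It gives
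\begin{equation}\label{eq:projection}
\|\pi_x(y-x)\|\ge\tfrac12\|y-x\|\qquad\text{for }y\in B(x,\tau).
\end{equation}
With $x$ and $y$ exchanged, it shows that the only critical point of $y\mapsto\|y-x\|^2$ in $B(x,\tau)$ is the non-degenerate minimum $x$. Thus, for $0<r\le\tau$, the set $B(x,r)$ is a smooth disc with boundary $S(x,r)$.

We use the standard properties of the Brouwer degree, and the product formula \cite[Theorem~5.1]{Deimling}. Let $B$ be an oriented $d$-disc, let $E\colon B\to\R^d$ and $f\colon\R^d\to\R^d$ be continuous, and let $p\notin f(E(\partial B))$. Then
\begin{equation}\label{eq:product}
\deg(f\circ E,B,p)=\sum_C\deg(E,B,C)\,\deg(f,C,p).
\end{equation}
Here $C$ runs over the bounded components of $\R^d\setminus E(\partial B)$, and $\deg(E,B,C)$ is the common degree of $E$ over the points of $C$.

\subsection{The bundle of an approximate atlas}

Call a real square matrix $G$ \emph{split} if none of its eigenvalues has real part $1/2$. In that case $P(G)$ denotes the spectral projection for the eigenvalues with real part greater than $1/2$. It is a real matrix, and depends continuously on $G$ in the open set of split matrices.

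\begin{definition}[Learned bundle]\label{def:bundle}
Fix a partition of unity $\{\rho_i\}$ subordinate to $\{U_i\}$, and consider the continuous family of block matrices
\[
G(x)\coloneqq\Bigl(\sqrt{\rho_j(x)\rho_i(x)}\;g_{ji}(x)\Bigr)_{j,i\in I},
\]
where the $(j,i)$ block is zero outside $U_i\cap U_j$. If every $G(x)$ is split, the \emph{learned bundle} $\TA\subset M\times(\R^d)^I$ is the vector bundle with fibres $\im P(G(x))$.
\end{definition}

If the $g_{ji}$ form a $\mathrm{GL}_d(\R)$-valued cocycle, then $G^2=G$, and the maps $v\mapsto(\sqrt{\rho_j}\,g_{ji}v)_j$ trivialise $\im G$ over the sets $U_i$ with transition functions $g_{ji}$. For exact atlases we therefore recover the bundle of \cite[Definition~3.12]{PI}.

For a probability vector $\lambda$ and linear maps $X_{ji}$ we have
\begin{equation}\label{eq:block}
\bigl\|\bigl(\sqrt{\lambda_j\lambda_i}\,X_{ji}\bigr)_{j,i}\bigr\|\le\max_{i,j}\|X_{ji}\|,
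\end{equation}
because $\sum_i\sqrt{\lambda_i}\,\|v_i\|\le\|v\|$ by the Cauchy--Schwarz inequality.

\section{Sharp stability under approximate reconstruction}\label{sec:sharp}

In this section $\A$ is an $(\eps,\eta)$-approximate atlas with $\eta<1$ satisfying \ref{R1} and \ref{R2}, and $L$, $b$, $\kappa$ are given by~\eqref{eq:constants}. Put $a_i(x)\coloneqq d(E_i)_x|_{T_xM}$. Since $\|d(D_i)_{E_i(x)}a_i(x)u\|\ge(1-\eta)\|u\|$,
\begin{equation}\label{eq:frame}
\|a_i(x)u\|\ge\frac{1-\eta}{L_D}\|u\|\qquad(x\in U_i,\ u\in T_xM).
\end{equation}
So $a_i$ trivialises $TM$ over $U_i$. It also follows that $1-\eta\le L$, so the right-hand side of~\eqref{eq:threshold} is defined.

\subsection{The exact threshold for the sign cocycle}

We join $g_{ji}a_i$ to $a_j$ by a path of isomorphisms. To do so it suffices to keep one vector at a time out of the kernel of $dE_j$, which is why the dimension plays no role.

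\begin{lemma}[A path of isomorphisms]\label{lem:path}
Assume~\eqref{eq:threshold}. For $x\in U_i\cap U_j$ and $t\in[0,1]$, put $x_t\coloneqq(1-t)x+t\Phi_i(x)$. Then
\[
H_t\colon T_xM\to\R^d,\qquad H_tu\coloneqq d(E_j)_{x_t}\bigl((1-t)u+t\,d(\Phi_i)_xu\bigr),
\]
is an isomorphism.
\end{lemma}

\begin{proof}
Suppose that $H_tu=0$ with $\|u\|=1$. The vector $(1-t)u+t\,d(\Phi_i)_xu$ lies within $\eta<1$ of $u$. It is therefore non-zero, and its unit direction $w$ makes an angle $\alpha\le\arcsin\eta$ with $u$. Write $u=w\cos\alpha+v\sin\alpha$, where $v$ is a unit vector orthogonal to $w$. Since $d(E_j)_{x_t}w=0$ and $\|x_t-x\|\le\eps$, the regularity bounds give $\|d(E_j)_xw\|\le L_Eb$.

The linear functional
\[
\ell(z)\coloneqq\frac{\langle d(E_j)_xz,\,a_j(x)u\rangle}{L_E\,\|a_j(x)u\|}
\]
on $\R^N$ has norm at most $1$, and $\ell(u)\ge(1-\eta)/L$ by~\eqref{eq:frame}. We have $|\ell(w)|=\sin\vartheta$ for some $0\le\vartheta\le\arcsin b$, and hence $|\ell(v)|\le\cos\vartheta$. Thus
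\[
\frac{1-\eta}{L}\le\ell(u)\le\sin\vartheta\cos\alpha+\cos\vartheta\sin\alpha=\sin(\alpha+\vartheta).
\]
This is impossible, because $0\le\alpha+\vartheta<\arcsin((1-\eta)/L)$.
\end{proof}

\begin{theorem}[Sharp stability of the sign cocycle]\label{thm:main}
Let $\A$ be an $(\eps,\eta)$-approximate atlas with $\eta<1$ satisfying \ref{R1} and \ref{R2}. Suppose that
\[
\arcsin\eta+\arcsin b<\arcsin\frac{1-\eta}{L},
\]
as is the case whenever $\kappa<1$. Then every $g_{ji}(x)$ is invertible, and $\{\omega_{ji}\}$ is a cocycle representing $w_1(TM)$. In particular, it is a coboundary if and only if $M$ is orientable.
\end{theorem}

\begin{proof}
Let $o_i$ be the orientation of $U_i$ obtained by pulling back that of $\R^d$ through $a_i$. The path in Lemma~\ref{lem:path} runs from $H_0=a_j(x)$ to $H_1=g_{ji}(x)a_i(x)$. Hence $g_{ji}(x)$ is invertible and $o_j=\omega_{ji}o_i$.

If $\kappa<1$, then $\eta+b<(1-\eta)/L\le1$. The function $\arcsin$ is convex on $[0,1]$ and vanishes at $0$, so $\arcsin\eta+\arcsin b\le\arcsin(\eta+b)$. This gives~\eqref{eq:threshold}.
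\end{proof}

\begin{theorem}[Failure above the threshold]\label{thm:sharp}
Let $L_E,L_D,\eps>0$, $L_E'\ge0$ and $0<\eta<1$ satisfy $L\ge1$ and
\[
\arcsin\eta+\arcsin b>\arcsin\frac{1-\eta}{L}.
\]
Then every $M$ carries an $(\eps,\eta)$-approximate atlas that satisfies \ref{R1} and \ref{R2} with these constants, has $\delta>0$, and violates the identity $\omega_{ki}=\omega_{kj}\omega_{ji}$ on a triple overlap.
\end{theorem}

The proof, in Appendix~\ref{app:sharp}, realises the equality case of Lemma~\ref{lem:path} with two small charts.

\begin{remark}[Local form]
For a given pair $(i,j)$, the decoder $D_j$ is used only through~\eqref{eq:frame}. One may therefore take $\eps$ and $\eta$ to be the errors of chart $i$ alone, and replace $(1-\eta)/L$ by $\sigma_{\min}(a_j(x))/L_E$. As in \cite[Theorem~4.12]{PI}, a chart with a poor decoder can still serve as a target.
\end{remark}

\subsection{Agreement with the true tangent bundle}

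Put $\Delta_{ji}\coloneqq a_j^{-1}g_{ji}a_i-\Id_{T_xM}$. The identity
\[
(g_{ji}a_i-a_j)u=d(E_j)_{\Phi_i(x)}\bigl(d(\Phi_i)_xu-u\bigr)+\bigl(d(E_j)_{\Phi_i(x)}-d(E_j)_x\bigr)u
\]
and~\eqref{eq:frame} give, whenever $\kappa\le1$,
\begin{equation}\label{eq:Delta}
\|\Delta_{ji}\|\le\frac{L\eta+L_DL_E'\eps}{1-\eta}=\frac{\kappa-\eta}{1-\eta}\le\kappa .
\end{equation}

\begin{theorem}[Recovery of the tangent bundle]\label{thm:bundle}
Let $\A$ be an $(\eps,\eta)$-approximate atlas satisfying \ref{R1} and \ref{R2}, with $\kappa<1/2$. Then, for every partition of unity, $\TA$ is defined and
\[
TM\to\TA,\qquad u\in T_xM\ \longmapsto\ P(G(x))\bigl(\sqrt{\rho_i(x)}\,a_i(x)u\bigr)_{i\in I},
\]
is an isomorphism of vector bundles.
\end{theorem}

\begin{proof}
The map is continuous wherever it is defined, so we work at one point $x$. Let $J\coloneqq\{i:x\in U_i\}$. The matrix $G(x)$ vanishes outside its $J\times J$ block. Conjugation by $\bigoplus_{i\in J}a_i(x)$ turns this block into the operator $\Pi+\Delta$ on $(T_xM)^J$, where
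\[
\Pi\coloneqq\bigl(\sqrt{\rho_j\rho_i}\,\Id\bigr)_{j,i},\qquad \Delta\coloneqq\bigl(\sqrt{\rho_j\rho_i}\,\Delta_{ji}\bigr)_{j,i}.
\]
Here $\Pi$ is the orthogonal projection onto $\{(\sqrt{\rho_i}\,u)_i:u\in T_xM\}$, and $\|\Delta\|\le\kappa$ by \eqref{eq:block} and~\eqref{eq:Delta}. Since $\Pi$ is self-adjoint, the spectrum of $\Pi+t\Delta$ lies within $\kappa$ of $\{0,1\}$ for $0\le t\le1$. All these operators are split, so by continuity $P(\Pi+\Delta)$ has rank $d$.

It remains to show that $\im\Pi\cap\ker P(\Pi+\Delta)=0$. Let $v$ belong to this intersection. Put $Q\coloneqq2\Pi-\Id$, a self-adjoint isometry, and $v(t)\coloneqq\exp\bigl(t(\tfrac12Q+\Delta)\bigr)v$. On $\ker P(\Pi+\Delta)$ the eigenvalues of $\tfrac12Q+\Delta$ have negative real part, so $v(t)\to0$ as $t\to\infty$. On the other hand,
\[
\frac{d}{dt}\langle Qv(t),v(t)\rangle=\|v(t)\|^2+2\langle Qv(t),\Delta v(t)\rangle\ge(1-2\kappa)\|v(t)\|^2\ge0 .
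\]
Therefore $\|v\|^2=\langle Qv,v\rangle\le0$, and $v=0$.
\end{proof}

The tangent spaces enter only in the proof. The bundle $\TA$ is computed from the $g_{ji}$ and the partition of unity alone. This answers the question in \cite[Section~8]{PI} of obtaining the higher Stiefel--Whitney classes from the linearised transitions, and gives the Euler and integral Pontryagin classes as well.

\subsection{Comparison with the determinant bound}

\begin{proposition}[The earlier hypotheses are stronger]\label{prop:compare}
The hypotheses of \cite[Theorem~4.7]{PI} imply $\kappa<\min\{1/d,\,3/(dL^d)\}$. They therefore imply those of Theorem~\ref{thm:main} and, for $d\ge2$, those of Theorem~\ref{thm:bundle}.
\end{proposition}

\begin{proof}
Those hypotheses include \ref{R1}, \ref{R2}, $\eta<1$ and $d\,\Gamma(L+\Gamma)^{d-1}<\delta$, for a quantity $\Gamma$ which by its definition satisfies
\[
\Gamma\ge L\Bigl(\frac{(L+2)\eta}{1-\eta}+L_DL_E'\eps\Bigr)\ge L\kappa .
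\]
Hence $\kappa<\delta/(dL^d)$. Since $\|g_{ji}\|\le L$, we have $\delta\le L^d$ and $\kappa<1/d$. Now~\eqref{eq:Delta} gives
\[
\delta^2\le|\det g_{ij}\det g_{ji}|=|\det(\Id+\Delta_{ij})\det(\Id+\Delta_{ji})|\le(1+1/d)^{2d}<9. \qedhere
\]
\end{proof}

For example, take $d=10$, $L=3$ and $\eps$ negligible. The earlier theorem requires $\eta<1.3\times10^{-6}$, whereas the true threshold is $\eta=1/4$.

\section{Stability without differential reconstruction}\label{sec:C0}

The reconstruction loss does not measure $\eta$, and evaluating $\eta$ requires the tangent spaces of $M$. From now on we assume nothing about it. We ask instead that the charts overlap at a scale larger than $\eps$.

\begin{definition}[Margin]
For $r>0$, let $V_i\coloneqq\{x\in M:B(x,r)\subset U_i\}$. The atlas has \emph{margin $r$} if these open sets cover $M$.
\end{definition}

By the Lebesgue number lemma, every atlas has some positive margin.

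\subsection{The degree of an encoder}

Applying $D_i$ shows that, for $y,y'\in U_i$,
\begin{equation}\label{eq:fibres}
E_i(y)=E_i(y')\quad\Longrightarrow\quad\|y-y'\|\le2\eps .
\end{equation}
For $r>2\eps$ and $x\in V_i$, we may thus define $C_i(x)$ to be the component of $\R^d\setminus E_i(S(x,r))$ that contains $E_i(x)$.

\begin{lemma}[Encoders have degree $\pm1$]\label{lem:degree}
Let $\A$ be an $\eps$-approximate atlas, let $4\eps<r\le\tau$, and let $x\in V_i$. Orient $B\coloneqq B(x,r)$ and put $n_i\coloneqq\deg(E_i,B,E_i(x))$.
\begin{enumerate}
\item We have $n_i=\pm1$ and $\overline{C_i(x)}\subset E_i(B)$.
\item Let $f\colon E_i(B)\to\R^d$ be continuous, and suppose that every solution $y\in B$ of $f(E_i(y))=p$ satisfies $\|y-x\|<r-2\eps$. Then $\deg(f\circ E_i,B,p)=n_i\deg(f,C_i(x),p)$.
\item The orientations $o_i(x)$ of $T_xM$ for which $n_i=1$ form a continuous orientation of $V_i$.
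\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:fibres}, the image under $E_i$ of the connected set $\{y\in M:\|y-x\|<r-2\eps\}$ misses $E_i(S(x,r))$. It therefore lies in $C_i(x)$.

Let $f$ and $p$ be as in~(2). Extend $f$ continuously to $\R^d$ and apply~\eqref{eq:product}. Suppose that the term of a component $C$ is non-zero. Then $C\subset E_i(B)$ because the first factor is non-zero, and $C$ contains a solution of $f(z)=p$ because the second is. Write this solution as $z=E_i(y)$ with $y\in B$. Then $\|y-x\|<r-2\eps$, so $C=C_i(x)$. Thus only $C_i(x)$ can contribute to~\eqref{eq:product}.

Now identify $T_xM$ with $\R^d$, and take $f(z)=\pi_x(D_i(z)-x)$ and $p=0$. By~\eqref{eq:projection}, every zero in $B$ of the homotopy
\[
y\longmapsto\pi_x\bigl(y-x+t(\Phi_i(y)-y)\bigr),\qquad 0\le t\le1,
\]
satisfies $\|y-x\|\le2\eps<r-2\eps$. For $t=0$ the only zero is $x$, and it is non-degenerate. Hence $\deg(f\circ E_i,B,0)=\pm1$. By the previous paragraph, $C_i(x)$ is bounded and $n_i\deg(f,C_i(x),0)=\pm1$. So $n_i=\pm1$, and $C_i(x)$ lies in the compact set $E_i(B)$. This proves (1), and (2) follows.

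For (3), let $x'$ be close to $x$. By~\eqref{eq:fibres}, the fibre of $E_i|_{U_i}$ through $x'$ lies in the interior of $B(x,r/2)$, and $B(x,r/2)\subset B(x',r)$. Orient $B(x',r)$ compatibly with $B$ on $B(x,r/2)$. By excision,
\[
\deg(E_i,B(x',r),E_i(x'))=\deg(E_i,B(x,r/2),E_i(x')),
\]
and the right-hand side is constant for $x'$ near $x$.
\end{proof}

\subsection{Orientability from pointwise reconstruction}

\begin{theorem}[Stability with no bound on $\eta$]\label{thm:degree}
Let $\A$ be an $\eps$-approximate atlas satisfying \ref{R1}, with a margin $r$ such that
\[
(L+4)\,\eps<r\le\tau .
\]
Then the degrees
\[
\widehat\omega_{ji}(x)\coloneqq\deg\bigl(T_{ji},C_i(x),E_j(x)\bigr),\qquad x\in V_i\cap V_j,
\]
are defined, equal $\pm1$, and form a cocycle on $\{V_i\}$ representing $w_1(TM)$. If $\det g_{ji}$ has no zero on $B(x,r)$, then $\omega_{ji}(x)=\widehat\omega_{ji}(x)$.

In particular, if $\delta>0$, however small, the restriction of $\{\omega_{ji}\}$ to $\{V_i\}$ is a cocycle representing $w_1(TM)$.
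\end{theorem}

\begin{proof}
Fix $x\in V_i\cap V_j$ and orient $B\coloneqq B(x,r)\subset U_i\cap U_j$. For $y\in B$ and $t\in[0,1]$, put $y_t\coloneqq(1-t)y+t\Phi_i(y)$ and $F_t(y)\coloneqq E_j(y_t)$. Then $F_0=E_j$ and $F_1=T_{ji}\circ E_i$.

The segment from $y$ to $y_t$ lies in $O_j$, where $\|d\Phi_j\|\le L$. Thus $\|\Phi_j(y_t)-y\|\le(L+1)\eps$. If $F_t(y)=E_j(x)$, then $\Phi_j(y_t)=\Phi_j(x)$, and so
\[
\|y-x\|\le(L+2)\eps<r-2\eps .
\]
Homotopy invariance and Lemma~\ref{lem:degree}(2) now give
\[
n_j=\deg(F_0,B,E_j(x))=\deg(F_1,B,E_j(x))=n_i\,\widehat\omega_{ji}(x).
\]
The last degree is defined because $\partial C_i(x)\subset E_i(S(x,r))$. We have shown that $o_j=\widehat\omega_{ji}o_i$, so Lemma~\ref{lem:degree}(3) proves the first assertion.

If $\det g_{ji}$ has no zero on the connected set $B$, then $\det dT_{ji}$ has the constant sign $\omega_{ji}(x)$ on $E_i(B)\supset C_i(x)$. The degree $\widehat\omega_{ji}(x)=\pm1$ is this sign multiplied by a number of preimages, so the two agree.
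\end{proof}

\begin{remark}[Mixed signs]
The pipeline of~\cite{PI} rejects a run in which $\det g_{ji}$ changes sign on a connected overlap. Under the hypotheses of Theorem~\ref{thm:degree}, such a run still determines $w_1(TM)$. The integral formula for the degree expresses the correct sign as a weighted vote,
\[
\widehat\omega_{ji}(x)=\int_{C_i(x)}\varphi(T_{ji}(z))\,\det d(T_{ji})_z\,dz,
\]
where $\varphi$ is any continuous probability density supported sufficiently near $E_j(x)$.
\end{remark}

The width required of the overlaps is optimal up to an additive term $5\eps$.

\begin{proposition}[The margin is needed]\label{prop:margin}
Suppose that $M$ contains a flat $d$-disc. Let $L>1$ and $0<c<\sqrt{L^2-1}$. For every sufficiently small $\eps>0$ there is an $\eps$-approximate atlas with $L_E=L$, $L_D=1$, $\delta>0$ and margin $r=c\eps$, whose signs violate the cocycle condition on $\{V_i\}$.
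\end{proposition}

The construction is given in Appendix~\ref{app:margin}.

\subsection{Higher classes from finite differences}

To go beyond $w_1$, we check that the transition Jacobians act correctly on latent differences. For $x\in V_i$ and $y\in S(x,r)$, put $s_i(x,y)\coloneqq E_i(y)-E_i(x)$. By~\eqref{eq:fibres}, this vector is non-zero when $r>2\eps$.

\begin{definition}[Secant residual]
With suprema over all $i,j$, all $x\in V_i\cap V_j$ and all $y\in S(x,r)$, put
\[
\beta\coloneqq\sup\frac{\|g_{ji}(x)s_i(x,y)-s_j(x,y)\|}{\|s_i(x,y)\|},\qquad \Lambda\coloneqq\sup\|g_{ji}(x)\| .
\]
\end{definition}

These quantities involve only pairs of points of $M$, their codes, and the matrices $g_{ji}$. No tangent space or regularity constant appears in them.

\begin{theorem}[All Stiefel--Whitney classes and the Euler class]\label{thm:secant}
Let $\A$ be an $\eps$-approximate atlas with margin $r$, and suppose that
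\[
4\eps<r\le\tau\qquad\text{and}\qquad 8(1+\Lambda)\beta<1 .
\]
Take a partition of unity subordinate to $\{V_i\}$. Then $\TA$ is defined, has rank $d$, and its sphere bundle is fibre homotopy equivalent to that of $TM$. Consequently $w_k(\TA)=w_k(TM)$ for all $k$. If $M$ is oriented, then $\TA$ inherits an orientation for which $e(\TA)=e(TM)$.
\end{theorem}

\begin{proof}
Fix $x$, let $J\coloneqq\{i:x\in V_i\}$, and omit the arguments $x$ and $y$.

\medskip\noindent\textbf{Step 1: The Jacobians almost form a cocycle.}
By Lemma~\ref{lem:degree}, the map $s_i\colon S(x,r)\to\R^d\setminus\{0\}$ has degree $\pm1$. Its image therefore meets every ray from the origin, and operator norms can be tested on the vectors $s_i$. In particular $\|g_{ii}-\Id\|\le\beta$. For $i,j,k\in J$ we have $\|s_j\|\le(\Lambda+\beta)\|s_i\|$ and
\[
(g_{kj}g_{ji}-g_{ki})s_i=g_{kj}(g_{ji}s_i-s_j)+(g_{kj}s_j-s_k)+(s_k-g_{ki}s_i).
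\]
Hence $\|g_{kj}g_{ji}-g_{ki}\|\le\beta(2\Lambda+\beta+1)\le\mu$, where $\mu\coloneqq2(1+\Lambda)\beta<1/4$.

\medskip\noindent\textbf{Step 2: The spectral projection.}
For any probability vector $\lambda$ on $J$, put $G_\lambda\coloneqq(\sqrt{\lambda_j\lambda_i}\,g_{ji})_{j,i\in J}$ and $R_\lambda\coloneqq G_\lambda-G_\lambda^2$. The $(k,i)$ block of $R_\lambda$ is
\[
\sqrt{\lambda_k\lambda_i}\,\sum_j\lambda_j(g_{ki}-g_{kj}g_{ji}),
\]
so $\|R_\lambda\|\le\mu$ by~\eqref{eq:block}. If $\operatorname{Re}\zeta=1/2$, then $\zeta-\zeta^2=|\zeta|^2\ge1/4$. Thus $G_\lambda$ is split, and $P_\lambda\coloneqq P(G_\lambda)$ is continuous in $\lambda$. When $\lambda$ is concentrated at $i$, we have $G_\lambda=g_{ii}\oplus0$, and $P_\lambda$ is the coordinate projection onto the $i$th summand. Hence every $P_\lambda$ has rank $d$.

The function $h(w)\coloneqq\frac12(1-\sqrt{1-4w})$ is holomorphic for $|w|<1/4$ and has non-negative Taylor coefficients. It satisfies $h(\zeta-\zeta^2)=\zeta$ whenever $|\zeta-\zeta^2|<1/4$ and $\operatorname{Re}\zeta<1/2$. By functional calculus, $G_\lambda=h(R_\lambda)$ on $\ker P_\lambda$. Therefore
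\begin{equation}\label{eq:kernel}
\|G_\lambda v\|\le h(\mu)\|v\|\le\tfrac12\|v\|\qquad\text{for }v\in\ker P_\lambda .
\end{equation}

\medskip\noindent\textbf{Step 3: A map of degree $\pm1$ on each fibre.}
For $y\in S(x,r)$, put $\Psi_\lambda\coloneqq(\sqrt{\lambda_i}\,s_i)_{i\in J}\ne0$. The $j$th component of $G_\lambda\Psi_\lambda-\Psi_\lambda$ is $\sqrt{\lambda_j}\sum_i\lambda_i(g_{ji}s_i-s_j)$, so
\[
\|G_\lambda\Psi_\lambda-\Psi_\lambda\|\le\beta\sum_i\lambda_i\|s_i\|\le\beta\|\Psi_\lambda\| .
\]
Since $\beta<1/2$, comparison with~\eqref{eq:kernel} shows that $P_\lambda\Psi_\lambda\ne0$. The spaces $\im P_\lambda$ form a trivial bundle over the simplex of probability vectors. The degree of
\[
P_\lambda\Psi_\lambda\colon S(x,r)\to\im P_\lambda\setminus\{0\}
\]
is therefore independent of $\lambda$. At a vertex this map is $s_i$, so the degree is $\pm1$.

\medskip\noindent\textbf{Step 4: Conclusion.}
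Let $\Sigma\coloneqq\{(x,y)\in M\times M:\|x-y\|=r\}$. The $y$-derivative of $\|x-y\|^2$ does not vanish on $\Sigma$. So the first projection $\Sigma\to M$ is a proper submersion, and hence a fibre bundle with fibres $S(x,r)$. Taking $\lambda=\rho(x)$ in Step~3 defines a continuous fibre-preserving map $\Sigma\to\TA\setminus0$. By~\eqref{eq:projection}, the formula $\pi_x(y-x)$ defines one $\Sigma\to TM\setminus0$. Both have degree $\pm1$ on each fibre.

By Dold's theorem \cite[Theorem~6.3]{Dold}, a map of fibre bundles over $M$ that is a homotopy equivalence on each fibre is a fibre homotopy equivalence. The two sphere bundles are thus equivalent. Such an equivalence preserves Thom classes, and these determine the Stiefel--Whitney and Euler classes \cite[\S\S8--9]{MS}.
\end{proof}

\section{Which bundles can be learned}\label{sec:limits}

Theorem~\ref{thm:bundle} gives an isomorphism, while Theorem~\ref{thm:secant} gives only a fibre homotopy equivalence. We now show that some loss is unavoidable without control of $\eta$, and determine it in the limit $\eps\to0$.

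\begin{definition}[Regular atlas]
Let $K\ge1$. An approximate atlas is \emph{$K$-regular} if the $E_i$ and $D_i$ are defined on all of $\R^N$ and $\R^d$, and the maps $E_i$, $D_i$ and $dT_{ji}$ are $K$-Lipschitz.
\end{definition}

Second derivatives are bounded here only for the transitions, so $\eta$ need not tend to zero with $\eps$.

\begin{proposition}[Regular atlases pass the secant test]\label{prop:regular}
A $K$-regular $\eps$-approximate atlas with margin $r\le\min\{\tau,1/(16K^4)\}$ and $\eps<r/(128K^4)$ satisfies the hypotheses of Theorem~\ref{thm:secant}.
\end{proposition}

\begin{proof}
We have $\Lambda\le K^2$ and $r/(2K)\le(r-2\eps)/K\le\|s_i\|\le Kr$. On $U_i\cap U_j$ we have $\|T_{ji}\circ E_i-E_j\|\le K\eps$, so Taylor's formula gives $\|g_{ji}s_i-s_j\|\le\frac K2\|s_i\|^2+2K\eps$. Hence $\beta\le K^2(r/2+4\eps/r)$, and
\[
8(1+\Lambda)\beta\le8K^4r+64K^4\eps/r<1. \qedhere
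\]
\end{proof}

Distances on a closed smooth manifold are measured in any smooth Euclidean embedding. The notion of a bi-Lipschitz map does not depend on this choice.

\begin{theorem}[Classification of limiting bundles]\label{thm:classification}
\leavevmode
\begin{enumerate}
\item Fix $K$, a finite open cover of $M$ and a subordinate partition of unity. There is $\eps_0>0$ with the following property. For every $K$-regular $\eps$-approximate atlas on this cover with $\eps\le\eps_0$, the bundle $\TA$ is defined, and $\TA\cong f^*TM'$ for some smooth manifold $M'$ and bi-Lipschitz homeomorphism $f\colon M\to M'$.

\item Conversely, let $f\colon M\to M'$ be a bi-Lipschitz homeomorphism onto a smooth manifold, and regard $M$ as a subset of $\R^N\times\{0\}\subset\R^{N+4d}$. There are a constant $K$, a cover and a partition of unity which, for every $\eps>0$, carry a $K$-regular $\eps$-approximate atlas with $\TA\cong f^*TM'$. Its maps are smooth, and the identities $T_{ii}=\Id$ and $T_{kj}\circ T_{ji}=T_{ki}$ hold exactly near $E_i(U_i)$ and $E_i(U_i\cap U_j\cap U_k)$ respectively.
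\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (1); part (2) is proved in Appendix~\ref{app:realise}]
Suppose that there is a sequence of counterexamples $\A^n$ with errors tending to $0$. Translating a latent space changes neither $g_{ji}$ nor $K$. We may therefore assume that $E_i^n(x_i)=0$ for fixed points $x_i\in U_i$, and then $D_i^n(0)\to x_i$. By the Arzel\`a--Ascoli theorem, along a subsequence $E_i^n\to E_i$ and $D_i^n\to D_i$ locally uniformly, and $T_{ji}^n\to T_{ji}=E_j\circ D_i$ locally in $C^1$.

The limits $E_i$ and $D_i$ are $K$-Lipschitz, and $D_i\circ E_i=\Id$ on $U_i$. Thus $E_i|_{U_i}$ is a bi-Lipschitz embedding, with open image by invariance of domain. The coordinate changes are restrictions of the $C^1$ maps $T_{ji}$, so these charts define a $C^1$ structure on the topological space $M$. Every $C^1$ structure contains a smooth one \cite[Chapter~2]{Hirsch}. Call the resulting manifold $M'$. The identity $f\colon M\to M'$ is locally bi-Lipschitz, and hence bi-Lipschitz by compactness.

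The matrices $g_{ji}(x)=d(T_{ji})_{E_i(x)}$ form a cocycle for $f^*TM'$. The associated matrix $G$ is therefore idempotent, with $\im G\cong f^*TM'$. Since $g_{ji}^n\to g_{ji}$ uniformly, also $G^n\to G$ uniformly. For large $n$, every $G^n(x)$ is then split, and $P(G^n)\to G$ uniformly. So $P(G^n)$ eventually maps $\im G$ isomorphically onto $\mathcal T_{\A^n}$. This contradicts the choice of $\A^n$.
\end{proof}

\begin{corollary}[What pointwise reconstruction determines]\label{cor:limits}
\leavevmode
\begin{enumerate}
\item In Theorem~\ref{thm:classification}(1), the bundles $\TA$ and $TM$ have the same rational Pontryagin classes.
\item For every $d\ge9$ there are a closed $d$-manifold $M$ in some Euclidean space, a fixed cover and a constant $K$, carrying $K$-regular atlases with arbitrarily small $\eps$, with $g_{ii}=\Id$, and with $\TA\not\cong TM$.
\end{enumerate}
\end{corollary}

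\begin{proof}
Homeomorphisms of closed smooth manifolds preserve rational Pontryagin classes~\cite{Novikov}, which proves~(1).

Crowley and Zvengrowski~\cite{CZ} construct, for every $d\ge9$, closed smooth $d$-manifolds $M$ and $M'$ that are piecewise linearly homeomorphic but have different spans. The span is the largest number of pointwise independent vector fields. Smooth triangulations of closed manifolds and piecewise linear homeomorphisms of finite complexes are bi-Lipschitz, so there is a bi-Lipschitz homeomorphism $f\colon M\to M'$. The bundles $f^*TM'$ and $TM$ admit different maximal numbers of independent sections, and so are not isomorphic. Now apply Theorem~\ref{thm:classification}(2).
\end{proof}

\begin{remark}[The latent proxy]
The experiments of~\cite{PI} monitor $\eta_{\mathrm{lat}}=\sup\|g_{ii}-\Id\|$ in place of $\eta$. Corollary~\ref{cor:limits}(2) shows that $\eta_{\mathrm{lat}}=0$ and $\eps\to0$ do not together certify the tangent bundle. In the other direction, Theorem~\ref{thm:degree} certifies $w_1$ with neither $\eta$ nor $\eta_{\mathrm{lat}}$ small. This offers a mechanism for the correct detection on $\R P^2$ reported in \cite[Section~7.4]{PI}. We have not checked whether the networks trained there satisfy our margin inequality.
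\end{remark}

\section{Conclusions and future work}

The stability of the sign cocycle is governed by the inequality~\eqref{eq:threshold}, which is sharp and independent of the dimension. When $\kappa<1/2$, the same Jacobians recover $TM$ itself. Without a bound on the differential error, wide overlaps still give $w_1$, and a small secant residual gives all Stiefel--Whitney classes and the Euler class. Pointwise reconstruction cannot, however, distinguish the smooth structure of $M$ from a bi-Lipschitz equivalent one.

Several questions remain. We do not know the best constant in Theorem~\ref{thm:bundle}, or the least codimension in Theorem~\ref{thm:classification}(2). The number $\eps_0$ in Theorem~\ref{thm:classification}(1) comes from compactness, and an explicit value would do for rational Pontryagin classes what Proposition~\ref{prop:regular} does for Stiefel--Whitney classes. Finally, our hypotheses, like those of~\cite{PI}, are uniform bounds over $M$. It would be useful to know how many samples are needed to verify them.

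\begin{thebibliography}{99}

\bibitem{CZ} D.~J. Crowley and P.~D. Zvengrowski. On the non-invariance of span and immersion co-dimension for manifolds. \emph{Arch. Math. (Brno)} 44 (2008), 353--365.

\bibitem{DG} M.~Dadarlat and F.~Glebe. On Chern classes of almost representations. arXiv:2509.23950, 2025.

\bibitem{Deimling} K.~Deimling. \emph{Nonlinear Functional Analysis}. Springer, 1985.

\bibitem{Dold} A.~Dold. Partitions of unity in the theory of fibrations. \emph{Ann. of Math.} 78 (1963), 223--255.

\bibitem{Federer} H.~Federer. Curvature measures. \emph{Trans. Amer. Math. Soc.} 93 (1959), 418--491.

\bibitem{Ferry} S.~Ferry. Homotoping $\eps$-maps to homeomorphisms. \emph{Amer. J. Math.} 101 (1979), 567--582.

\bibitem{HY} S.~Hill and F.~X.-F. Ye. Geometric regularization of autoencoders via observed stochastic dynamics. arXiv:2604.16282, 2026.

\bibitem{Hirsch} M.~W. Hirsch. \emph{Differential Topology}. Springer, 1976.

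\bibitem{KS} M.~D. Kvalheim and E.~D. Sontag. Why should autoencoders work? arXiv:2310.02250, 2023.

\bibitem{Le} H.~V. L\^e. Empirical Hodge Laplacians: spectral convergence and harmonic forms from point clouds. arXiv:2605.22265, 2026.

\bibitem{MY} V.~Manuilov and C.~You. Vector bundles from generalized pairs of cocycles. arXiv:1312.0247, 2013.

\bibitem{Milnor} J.~Milnor. Microbundles, Part I. \emph{Topology} 3, Suppl.~1 (1964), 53--80.

\bibitem{MS} J.~Milnor and J.~Stasheff. \emph{Characteristic Classes}. Princeton University Press, 1974.

\bibitem{Novikov} S.~P. Novikov. Topological invariance of rational Pontrjagin classes. \emph{Dokl. Akad. Nauk SSSR} 163 (1965), 298--300.

\bibitem{PI} E.~Paluzo-Hidalgo and Y.~Ike. Learning tangent bundles and characteristic classes with autoencoder atlases. arXiv:2602.22873, 2026.

\bibitem{SCL} S.~Schonsheck, J.~Chen and R.~Lai. Chart auto-encoders for manifold structured data. arXiv:1912.10094, 2019.

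\bibitem{SP} L.~Scoccola and J.~A. Perea. Approximate and discrete Euclidean vector bundles. \emph{Forum Math. Sigma} 11 (2023), e20.

\bibitem{SW} A.~Singer and H.-T. Wu. Orientability and diffusion maps. \emph{Appl. Comput. Harmon. Anal.} 31 (2011), 44--58.

\bibitem{Tin} R.~Tinarrage. Computing persistent Stiefel--Whitney classes of line bundles. \emph{J. Appl. Comput. Topol.} 6 (2022), 65--125.

\bibitem{VDFR} D.~Vigouroux, L.~Drumetz, R.~Fablet and F.~Rousseau. Discovering data manifold geometry through geometric properties. arXiv:2602.02611, 2026.

\end{thebibliography}

\appendix
\section{Proofs of the sharpness and realisation results}\label{app}

A \emph{tangent chart} at $x\in M$ is a pair $E(p)=R^{\mathsf T}(p-x)$, $D(z)=x+Rz$, where $R\colon\R^d\to\R^N$ is a linear isometry onto $T_xM$. Both maps are affine and $1$-Lipschitz. On $B(x,s)$ the pointwise error is at most $s^2/(2\tau)$, and the differential error tends to $0$ with $s$, uniformly in $x$. Transitions between tangent charts at sufficiently close points have determinants of absolute value at least $1/2$.

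In the first two constructions we choose Euclidean coordinates with $0\in M$ and $T_0M=\R^d\times\{0\}$, and write $e_1,\dots,e_N$ for the standard basis. Chart $0$ is the tangent chart $E_0(p)=(p_1,\dots,p_d)$, $D_0(z)=(z,0)$.

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\paragraph{Step 0: Parameters.}
Rescaling all latent spaces by one factor leaves $\eps$, $\eta$, $L$, $b$ and the $g_{ji}$ unchanged. So we may take $L_D=1$ and $L_E=L$. For $0<\eps_0<\eps$ and $0<\eta_0<\eta$, put
\[
\alpha\coloneqq\arcsin\eta_0,\qquad\vartheta\coloneqq\arcsin\frac{b\eps_0}{\eps},\qquad\psi\coloneqq\arcsin\frac{1-\eta_0}{L}-\vartheta .
\]
By hypothesis we can choose $\eps_0$ and $\eta_0$ so that $\psi<\alpha$. Then $-\pi<\psi-\alpha<0$ and $\cos\vartheta>0$.

\paragraph{Step 1: Two special charts.}
Let $u(t)\coloneqq e_1\cos t+e_{d+1}\sin t$. Let $\phi$ be the $C^1$ function with $\phi(0)=0$ and $\phi'(s)=\max\{0,1-|s|/\eps_0\}$. Define
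\begin{align*}
E_1(p)&\coloneqq(p_1\cos\alpha,\,p_2,\dots,p_d),\\
D_1(z)&\coloneqq\eps_0u(\psi)+z_1u(\alpha)+z_2e_2+\dots+z_de_d,\\
E_2(p)&\coloneqq\Bigl(L\cos\vartheta\,\langle p,u(\psi-\tfrac\pi2)\rangle+L\sin\vartheta\;\phi\bigl(\langle p,u(\psi)\rangle\bigr),\,p_2,\dots,p_d\Bigr),\\
D_2&\coloneqq D_0 .
\end{align*}
Both decoders are affine isometries, and $E_1$ is linear of norm at most $1$. The rows of $dE_2$ are orthogonal and have norm at most $L$. The Lipschitz constant of $dE_2$ is at most $L\sin\vartheta/\eps_0=Lb/\eps\le L_E'$. Thus \ref{R1} and \ref{R2} hold everywhere.

At the origin, $\Phi_1(0)=\eps_0u(\psi)$ and $\Phi_2(0)=0$. Both differentials there fix $e_2,\dots,e_d$, and
\[
d(\Phi_1)_0e_1=u(\alpha)\cos\alpha,\qquad d(\Phi_2)_0e_1=L\sin(\psi+\vartheta)\,e_1=(1-\eta_0)e_1 .
\]
Each of these vectors is at distance $\eta_0$ from $e_1$. By continuity, both charts have errors at most $\eps$ and $\eta$ on a small neighbourhood $W$ of $0$ in $M$.

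\paragraph{Step 2: The signs.}
For $i,j\in\{0,1,2\}$ we have $g_{ji}(0)=\diag(m_{ji},1,\dots,1)$. Using $\phi'(0)=1$ and $\phi'(\eps_0)=0$, we find
\[
(m_{ji})_{j,i}=\begin{pmatrix}
1&\cos\alpha&1\\
\cos\alpha&\cos^2\alpha&\cos\alpha\\
1-\eta_0&L\cos\vartheta\,\sin(\psi-\alpha)&1-\eta_0
\end{pmatrix}.
\]
The entry $m_{21}$ is negative and all the others are positive. Hence $\omega_{20}\ne\omega_{21}\omega_{10}$ at $0$. After shrinking $W$, all nine determinants are bounded away from zero on $W$.

\paragraph{Step 3: Completing the atlas.}
Cover $M$ by finitely many tangent charts, including chart $0$. Take their domains so small that the errors are at most $\eps$ and $\eta$, and that their mutual determinants have absolute value at least $1/2$. Shrink $W$ so that $\overline W\subset U_0$, and remove $\overline W$ from the domains of the other tangent charts. Now add charts $1$ and $2$ with domain $W$. They meet only each other and chart $0$, so the resulting atlas has $\delta>0$. \qed

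\subsection{Proof of Proposition~\ref{prop:margin}}\label{app:margin}

Place the origin inside the flat disc. Choose $\gamma\in(0,1)$ with $1+(1+\gamma)^8c^2\le L^2$, and put $r\coloneqq c\eps$ and $w\coloneqq(1+\gamma)r$. Let $U_0=U_1=U_2$ be the interior of $B(0,w)$, which is flat for small $\eps$. Take smooth functions $\chi\colon\R\to[0,1]$ and $\sigma\colon\R\to\R$ with
\begin{gather*}
\chi(0)=0,\qquad\chi(\eps)=1,\qquad|\chi'|\le(1+\gamma)/\eps,\\
\sigma(s)=s\ \text{ for }|s|\le w,\qquad0\le\sigma'\le1,\qquad|\sigma|\le(1+\gamma)w .
\end{gather*}
Set $E_1\coloneqq E_0$, $D_1\coloneqq D_0+\eps e_{d+1}$, $D_2\coloneqq D_0$ and
\[
E_2(p)\coloneqq\bigl(p_1-(1+\gamma)\chi(p_{d+1})\sigma(p_1),\,p_2,\dots,p_d\bigr).
\]
The derivatives of the first coordinate of $E_2$ with respect to $p_1$ and $p_{d+1}$ are bounded in absolute value by $1$ and $(1+\gamma)^4c$. Hence $\|dE_2\|\le L$. Charts $0$ and $2$ reconstruct exactly, and chart $1$ has error $\eps$. Among these charts every $g_{ji}$ is the identity, except that $g_{21}=\diag(-\gamma,1,\dots,1)$. The cocycle condition therefore fails at $0\in V_0\cap V_1\cap V_2$.

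Choose finitely many points such that each point of $M$ is at distance less than $r$ from one of them, and add tangent charts on the open balls of radius $2r$ about these points. This gives margin $r$. For small $\eps$, the errors of the new charts are at most $2r^2/\tau\le\eps$, and their mutual determinants have absolute value at least $1/2$. Those that meet $U_0$ are centred in the flat disc, so their maps differ from those of chart $0$ by an isometry of the latent space. Thus $\delta>0$. \qed

\subsection{Proof of Theorem~\ref{thm:classification}(2)}\label{app:realise}

We place a smooth copy of $M'$ close to $M$ and let the decoders parametrise that copy. Embed $M'$ in $\R^{2d}$ by Whitney's theorem, and let $\lambda\ge1$ be a Lipschitz constant for both $f$ and $f^{-1}$. We use Kirszbraun's theorem: a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant.

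\paragraph{Step 1: Uniformly bi-Lipschitz copies of $M'$.}
Let $t>0$. Extending $f^{-1}$ and mollifying gives a smooth $\lambda$-Lipschitz map $h_t\colon M'\to\R^N$ within $t/\lambda$ of $f^{-1}$. Put
\[
w_t(p)\coloneqq t\bigl(\cos(p_k/t),\,\sin(p_k/t)\bigr)_{k=1}^{2d},\qquad\iota_t\coloneqq(h_t,w_t)\colon M'\to\R^{N+4d}.
\]
The map $\iota_t$ is $(\lambda+1)$-Lipschitz. If $\|p-q\|\le3t$, then $\|w_t(p)-w_t(q)\|\ge\frac2\pi\|p-q\|$. If $\|p-q\|>3t$, then
\[
\|h_t(p)-h_t(q)\|\ge\frac{\|p-q\|-2t}{\lambda}\ge\frac{\|p-q\|}{3\lambda}.
\]
So $\iota_t$ is a smooth embedding whose inverse is $3\lambda$-Lipschitz. Moreover $\|\iota_t(f(x))-x\|\le ct$ for $x\in M$, where $c\coloneqq1+\sqrt{2d}$.

\paragraph{Step 2: Decoders.}
Write $\mathbb B_s\subset\R^d$ for the open ball of radius $s$ about $0$. Choose finitely many smooth charts $\varphi_i$ of $M'$ with image $\mathbb B_3$, such that the sets $\varphi_i^{-1}(\mathbb B_1)$ cover $M'$. Using cut-off functions, choose smooth maps $\phi_i\colon M'\to\R^d$ and $\psi_i\colon\R^d\to M'$ such that $\phi_i=\varphi_i$ on $\varphi_i^{-1}(\mathbb B_2)$, $\psi_i=\varphi_i^{-1}$ on $\mathbb B_2$, and $\psi_i$ is constant outside a compact set. Put
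\[
U_i\coloneqq f^{-1}(\varphi_i^{-1}(\mathbb B_1)),\qquad D_i\coloneqq\iota_t\circ\psi_i,
\]
and fix a partition of unity subordinate to $\{U_i\}$.

\paragraph{Step 3: Encoders.}
On $Y\coloneqq\iota_t(M')$, the smooth map $u\coloneqq\phi_i\circ\iota_t^{-1}$ is $\ell$-Lipschitz, with $\ell$ independent of $t$. Choose $s>0$ so small that the nearest-point projection $\pi_Y$ is smooth, with $\|d\pi_Y\|\le2$, on the open $s$-tube about $Y$. On that tube put $u_1\coloneqq u\circ\pi_Y$.

Let $u_2$ be a smooth $\ell$-Lipschitz map on $\R^{N+4d}$ within $\ell s$ of a Kirszbraun extension of $u$. Then $\|u_1-u_2\|\le2\ell s$ on the tube. Take a smooth function $\chi$ with values in $[0,1]$, equal to $1$ near $Y$, supported in the tube, and with $\|d\chi\|\le2/s$. The map
\[
E_i\coloneqq\chi u_1+(1-\chi)u_2
\]
is smooth, extends $u$, and satisfies $\|dE_i\|\le2\ell+4\ell=6\ell$.

\paragraph{Step 4: Conclusion.}
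The transitions $T_{ji}=\phi_j\circ\psi_i$ are smooth, constant outside a compact set, and independent of $t$. The atlas is therefore $K$-regular for some $K$ independent of $t$. For $x\in U_i$, the point $\iota_t(f(x))$ has code $\varphi_i(f(x))$ and is fixed by $\Phi_i$. Hence
\[
\|E_i(x)-\varphi_i(f(x))\|\le Kct,\qquad\|\Phi_i(x)-x\|\le(K^2+1)ct .
\]
As $t\to0$, the reconstruction error tends to $0$, and $g_{ji}(x)$ converges uniformly to the cocycle $d(\varphi_j\circ\varphi_i^{-1})_{\varphi_i(f(x))}$ of $f^*TM'$. As in the proof of part~(1), it follows that $\TA$ is defined and isomorphic to $f^*TM'$ for small $t$.

Finally, for small $t$ and all $x\in U_i\cap U_j$, we have $E_i(x)\in\mathbb B_2$ and $\psi_i(E_i(x))\in\varphi_j^{-1}(\mathbb B_2)$. On these open sets $\phi_i\circ\psi_i$ and $\psi_j\circ\phi_j$, respectively, are the identity. This gives $T_{ii}=\Id$ and $T_{kj}\circ T_{ji}=T_{ki}$ near the latent codes. \qed

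\end{document}
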